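# Assemblies of Neurons Learn Weak Signals at the Statistical Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assembly is a set of neurons that fire together to represent a concept. Dabagia, Papadimitriou and Vempala showed that a randomly connected brain area, with Hebbian plasticity and inhibition, forms an assembly that classifies stimuli when the classes are far apart. We ask how this mechanism compares with an ideal statistician when the classes are so close that neither a single input nor the total activity reveals the label. We find its exact asymptotic error for assemblies that occupy a constant fraction of a sparsely connected area of $n$ neurons, with any constant plasticity and at least $n^{\Omega(1)}$ samples. Almost every neuron of the assembly comes to copy one input, and together they take a vote in which the input of rank $m$ has weight $p(1-p)^{m-1}$, where $p$ is the connection probability. For every nonnegative linear threshold in this regime, some $p$ brings the signal-to-noise ratio within a factor $O(\sqrt{\log n})$ of the best learner's, and this factor is tight. For sparse thresholds with equal weights, the mechanism attains the information-theoretic sample complexity, including the leading constant. Its worst-case margin is $\Theta(\sqrt{\log n})$, and it makes no use of negative coordinates.

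## 1 Introduction

Animals often have to act on weak evidence. Their senses are therefore judged against an ideal observer, who extracts all the information that the stimulus contains. A model of learning in the brain can be held to the same standard.

The Assembly Calculus (Papadimitriou et al., 2020) models cortex with three ingredients: random connectivity, inhibition, and Hebbian plasticity. Dabagia, Papadimitriou and Vempala (2022) showed that these suffice for learning. When samples from a class are presented in succession, an assembly forms, and the number of its neurons that fire tells whether a new stimulus belongs to the class. Their theorems concern well-separated classes, for which a handful of samples is enough. They do not say what happens when evidence must be accumulated over many samples. *How much of the information in its training data does an assembly use?*

There is reason to expect a poor answer. Plasticity in this model is multiplicative, so a weight is exponential in the number of times its input has fired. After $T$ samples, chance differences of order $\sqrt T$ between these counts become enormous ratios between weights. Each neuron ends up listening to a single input, and when the signal is weak that input is usually noise.

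We show that this collapse does occur, and that *the assembly is nevertheless a nearly optimal learner.* Each neuron picks the most active input in its own random neighborhood. The population thus selects roughly the $1/p$ most active inputs and averages them, which is the kind of feature selection that weak signals call for. We compute the resulting error and compare it with a lower bound for all learning algorithms. The learning rule is left unchanged, and the analysis includes the recurrent synapses and the competition among neurons.

## 2 A mathematical model of the brain

We use the linear threshold setting of Dabagia et al. (2022). There is a sensory area and a learning area, each with $n$ neurons. Every synapse from the sensory area to the learning area, and every directed synapse within the learning area, is present independently with probability $p$ and has initial weight 1. At each step the $k$ neurons of the learning area with the largest input fire, with ties broken in a fixed order. This set is the *cap*.

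The ratio $\rho=k/n\in(0,1/2)$ and the plasticity $\beta>0$ are constants, and $n\to\infty$. For example, one may take $\rho=\beta=0.1$. We write $b=1+\beta$.

A stimulus is a vector in $\{0,1\}^n$ with independent coordinates. In the negative class $\mathcal D_-$, each coordinate has mean $\rho$. In the positive class $\mathcal D_+$, coordinate $j$ has mean $\rho+\delta_j$. Here $\delta=\Delta v$, where $v$ is an unknown unit vector and $\Delta$ is the *margin*. We assume throughout that the classes are *barely separated*:

$$\|\delta\|_\infty=o(1),\qquad \|\delta\|_1=O(\sqrt n). \tag{1}$$

The first condition makes each single input almost uninformative. The second ensures that counting the active inputs does not achieve vanishing error.

**The learning mechanism.** Training uses $T$ positive samples. We assume $T\ge n^\eta$ for an arbitrarily small constant $\eta>0$, and place no upper bound on $T$.

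> **Algorithm 1** (Dabagia et al., 2022). Start with $C_0=\emptyset$.
> 1. For $t=1,\dots,T$: fire a fresh sample $X^t\sim\mathcal D_+$ together with $C_{t-1}$, and let $C_t$ be the resulting cap. Multiply by $b$ the weight of every synapse from a neuron just fired to a neuron of $C_t$.
> 2. Apply homeostasis: rescale the incoming sensory weights of each neuron to sum to 1.
> 3. Return the assembly $A=C_T$.

A test stimulus $x$ is presented once, with the learning area at rest. The *response* $R(x)$ is the fraction of $A$ that fires. The stimulus is labeled positive if the response exceeds a threshold, so the error of the trained network is

$$\mathrm{Err}=\min_h\ \tfrac12\Big[\Pr_{X\sim\mathcal D_-}(R(X)>h)+\Pr_{X\sim \mathcal D_+}(R(X)\le h)\Big].$$

**Connection probabilities.** The weights are powers of $b$, so the input to a trained neuron clusters around a discrete set of values. We keep the boundary of the cap away from these values by taking $p$ from a grid.

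Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}(1-\rho)$, and $\sigma=\sqrt{\rho(1-\rho)/(np)}$. Fix any $\zeta>0$ outside the countable field $\mathbb Q(\beta)$. If $\beta$ is rational, $\zeta=\sqrt2$ will do. Call $p$ *admissible* if

$$\frac{K_0\ln n}{n}\le p\le\frac1{\ln n}\qquad\text{and}\qquad z\sigma\in\{\zeta b^\ell:\ell\in\mathbb Z\},$$

where $K_0=K_0(\rho,\beta)$ is a large constant. The admissible values form a geometric progression with ratio $b^2$, which does not depend on $\delta$ or $T$. From now on, $p$ is admissible.

### Related work

The closest result is the linear threshold theorem of Dabagia et al. (2022). It obtains a constant gap between the responses to the two classes from $O(\log k)$ samples. It is stated for nonnegative $v$ and $k=O(\sqrt n)$, although the accompanying experiments use $k=n/10$. Its margin condition implies $\Delta^2\beta\ge\sqrt{2k/p}$. With our parameters this means $\Delta=\Omega(n^{1/4})$, whereas (1) forces $\Delta=o(n^{1/4})$. Later work on assemblies treats sequences (Dabagia et al., 2023), the learning of probabilities (Dabagia et al., 2024), and speech classification (Adelson et al., 2026). We know of no earlier formula for the error of Algorithm 1, and no comparison of it with a statistical lower bound.

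In statistics, classification with rare and weak features was studied by Donoho and Jin (2008), Jin (2009), Ingster, Pouet and Tsybakov (2009), and Fan, Jin and Yao (2013). They found the sharp boundary for Gaussian noise and designed thresholding rules that attain it. The constant in Theorem 4 is theirs; our contribution is that Algorithm 1 reaches it. Comparing with a learner who knows the parameters up to permutation is a device from compound decision theory (Hannan and Robbins, 1955).

Choosing the best member of a random subset is the splitting rule of random forests (Breiman, 2001). Averaging such choices is known to give weights that depend only on rank (Hall and Samworth, 2005; Chen et al., 2025). The domination of a sum of exponentials by its largest terms is the freezing seen in Derrida's (1981) random energy model. Litwin-Kumar et al. (2017) derive an optimal sparse connectivity from a different consideration, the dimension of a random representation.

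## 3 Results

We write WHP for "with probability $1-o(1)$", and $o_P$ for convergence in probability. Let $N_j=\sum_tX^t_j$ be the number of times input $j$ fires during training. Rank the inputs by decreasing $N_j$, breaking ties at random, and let $\pi(m)$ be the input of rank $m$. The *favorite* of a neuron is its highest-ranked sensory neighbor.

The first theorem describes the individual neurons.

**Theorem 1 (Freezing).** *WHP the cap is the same in every training round, and $A$ has a subset $A'$ of size $k-o(k)$ with the following property. For a test stimulus from either class, with probability $1-O(p)$, the neurons of $A'$ that fire are exactly those whose favorites are active.*

Input $\pi(m)$ is the favorite of a given neuron with probability $p(1-p)^{m-1}$. This suggests comparing the response with the vote

$$V(x)=\sum_{m=1}^np(1-p)^{m-1}\,(x_{\pi(m)}-\rho),$$

whose standard deviation is asymptotic to $\tau=\sqrt{\rho(1-\rho)p/2}$. Write $\delta^+$ and $\delta^-$ for the positive and negative parts of $\delta$. Define the signal-to-noise ratio

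$$d_p=\frac1\tau\sum_{m=1}^np(1-p)^{m-1}\,\mathbb E\,\delta^+_{\pi(m)}.$$

**Theorem 2 (Learning Curve).** *There is an offset $h_0$, determined by the trained network, such that for a test stimulus $X$ from either class,*

$$R(X)=h_0+V(X)+o_P\big(\tau(1+d_p)\big).$$

*Consequently*

$$\mathrm{Err}=\Phi(-d_p/2)+o_P(1).$$

**Remark.** The plasticity $\beta$ does not appear in $d_p$. Also $d_p\le\|\delta\|_\infty/\tau$, so an area with $p\gg\|\delta\|_\infty^2$ performs at chance however long it is trained. Adding synapses can therefore destroy learning, although it only relaxes the margin condition of Dabagia et al. (2022).

Next we compare the assembly with all other algorithms. An *informed learner* is any classification rule that is told $\delta$ up to a uniformly random permutation of the coordinates. It knows $\mathcal D_-$ and has unlimited computing power. Its error is averaged over the permutation, the samples, and a uniformly random test label.

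**Theorem 3 (Optimality).** *Let $v\ge0$ and $D=\sqrt{\ln n}\,\max_pd_p$. Every informed learner with $T-1$ positive samples has error at least*

$$\max\Big\{\tfrac12-\sqrt{K/8},\ \tfrac14e^{-K}\Big\},\qquad K=C(D+D^2).$$

*In particular, if such a learner achieves error $\epsilon\le1/8$, then for some $p$, Algorithm 1 with $T$ samples achieves*

$$\mathrm{Err}\le\tfrac12\,\epsilon^{\,c/\ln n}+o_P(1).$$

*Here $C,c>0$ depend only on $\rho$ and $\beta$.*

For sparse signals, the logarithmic loss does not affect even the leading constant of the sample size. Let $v$ equal $1/\sqrt s$ on an unknown set $S$ of $s$ inputs, and zero elsewhere. Let

$$s=n^{\alpha+o(1)},\qquad\Delta^2=n^{\gamma+o(1)},\qquad0<\gamma<\min(\alpha,1-\alpha).$$

Apart from boundary cases, these are all the polynomially growing margins allowed by (1). For $|\kappa-\alpha|\le\gamma$, put

$$a(\kappa)=\sqrt{1-\kappa}-\sqrt{(\alpha+\gamma-\kappa)/2}.$$

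The minimum of this function is

$$a_*=\begin{cases}\sqrt{(1-\alpha-\gamma)/2}&\text{if }\alpha+3\gamma\ge1,\\[2pt] \sqrt{1-\alpha+\gamma}-\sqrt\gamma&\text{otherwise.}\end{cases}$$

**Theorem 4 (Sharp Threshold).** *Fix $a>0$ and let $T=(1+o(1))\,2\rho(1-\rho)\,a^2\,(s/\Delta^2)\ln n$.*

*(a) Let $p=n^{-\kappa+o(1)}$. If $|\kappa-\alpha|<\gamma$ and $a>a(\kappa)$, then $\mathrm{Err}=o_P(1)$. If $|\kappa-\alpha|>\gamma$, or if $a<a(\kappa)$, then $\mathrm{Err}=1/2-o_P(1)$.*

*(b) If $a<a_*$, every informed learner with $T$ positive samples has error at least $1/2-o(1)$.*

*(c) If $a>a_*$, the following network has error $o_P(1)$ without knowing $s$ or $\Delta$. Train one area for each of the $O(\log n)$ admissible values of $p$, all on the same samples. Give each area the least threshold that $\mathcal D_-$ exceeds with probability at most $\ln^{-2}n$. Answer "positive" if some area exceeds its threshold.*

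The last theorem finds the margin needed when samples are plentiful.

**Theorem 5 (Margin).**

*(a) For $v$ with arbitrary signs, if $T\ge n\ln n$ and $\Delta\|v^+\|_2/\sqrt{\ln n}\to\infty$, then $\mathrm{Err}=o_P(1)$ for some $p$.*

*(b) There is a nonnegative $v$ such that, whenever $\Delta=o(\sqrt{\ln n})$, we have $\mathrm{Err}=1/2-o_P(1)$ for every $p$ and $T$.*

*(c) If $v\le0$, then $\mathrm{Err}=1/2-o_P(1)$ for every $p$, every $T$, and every margin allowed by (1).*

**Remark.** In the example for (b), $\max_pd_p=O(\Delta/\sqrt{\ln n})$. An informed learner with enough samples identifies $v$, and by Hoeffding's inequality it then has error $e^{-\Omega(\Delta^2)}$. So the factor $\sqrt{\ln n}$ in Theorem 3 cannot be reduced.

**Remark.** Dabagia et al. (2022) suggested, from experiments, that nonnegativity of $v$ is needed only for their proof. For barely separated classes, (a) shows that negative coordinates do not prevent learning. Part (c) shows that the assembly cannot learn from them.

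**Proof overview.** All proofs are in the Appendix. Plasticity fixes the cap after one round, so each sensory synapse into the assembly has weight $b^{N_j}$. The difficulty is that the responses to the two classes differ by only $o(1)$. The $o(k)$ exceptional neurons of Theorem 1 could outweigh this difference, especially if a small movement of the cap's boundary switched many of them at once.

- We show that every assembly neuron has a bounded number of significant synapses. An arithmetic argument then gives an interval that its input never enters.
- For admissible $p$, the untrained neurons hold the boundary of the cap inside that interval. The cap therefore acts on the assembly as a fixed threshold.
- Each input reaches only $O(np)$ neurons, which makes the fluctuations of the exceptional neurons negligible.

For the lower bound, the posterior mean of $\delta_j$ decreases with the rank of $j$. Every nonnegative decreasing sequence has correlation $\Omega(1/\sqrt{\log n})$ with some geometric sequence, so any information available to a learner is visible to one of the votes.

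## 4 Examples

We report no simulations. The following values are computed from the theorems.

**A constant margin.** Let $v$ be flat on $s=\sqrt n$ inputs, with $\Delta$ constant and $T\ge n\ln n$. A classifier that knows $v$ has optimal error $\Phi(-d_0/2)+o(1)$, where $d_0=\Delta/\sqrt{\rho(1-\rho)}$. With $u=sp$, equation (8) in the Appendix gives

$$d_p=d_0\sqrt{2/u}\,(1-e^{-u})+o(1).$$

This is largest at $u\approx1.26$, when a neuron sees about one informative input. For $\beta=0.1$, some admissible $p$ gives $d_p\ge0.9\,d_0$.

**Scarce samples.** Let $s=\sqrt n$ and $\Delta^2=n^{1/4}$. Then $a_*^2=1/8$, attained at $\kappa=1/2$. Classification becomes possible at $\frac14\rho(1-\rho)\,n^{1/4}\ln n$ samples, for Algorithm 1 and for the best informed learner alike. At that point a neuron's favorite lies in $S$ with probability only $n^{-1/8+o(1)}$.

For comparison, an additive Hebbian rule gives a fully connected neuron the centered score $\sum_j(N_j-\rho T)(x_j-\rho)$. Its expected shift is $T\Delta^2$ and its standard deviation is at least of order $\sqrt{nT}$. It needs about $n^{1/2}$ samples before the signal exceeds the noise.

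## 5 Discussion

The ingredients of the Assembly Calculus were chosen for their biological plausibility. In the regime studied here, each also has a statistical function. Multiplicative plasticity selects features, random connectivity sets how many are selected, and homeostasis and inhibition turn the selected features into votes. Together they match procedures that were designed for rare and weak signals.

The assembly that results differs from a recalled memory. Only about a $\rho$ fraction of it fires for either class, and the label is carried by a small excess. Reading the label therefore requires an accurately placed threshold, although Theorem 4(c) shows that background activity is enough to place it. Could a second area amplify the excess into full recall?

Our analysis leaves out caps of size $o(n)$, constant $p$, and training with $n^{o(1)}$ samples. The last case includes the passage from evenly spread weights to frozen ones, where the plasticity should matter. We also do not know whether the restriction of $p$ to a grid can be removed.

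## Appendix: Proofs

### Preliminaries

Throughout, $n$ is large, and $C,c$ denote positive constants. We identify a stimulus with its set of active inputs. Ties in the ranking are broken by independent uniform keys, one per input. The *data* are the training samples and the keys. The symbols $\Pr_\pm$, $\mathbb E_\pm$ and $\operatorname{Var}_\pm$ refer to a test stimulus from $\mathcal D_\pm$, with the data and the graph held fixed.

Let $\Gamma_i$ be the set of sensory neighbors of neuron $i$, and let $\mathrm{top}(\Gamma_i)$ be its favorite. For $j=\pi(m)$, put $q_j=p(1-p)^{m-1}$. Then

$$\Pr(\mathrm{top}(\Gamma_i)=j\mid\text{data})=q_j.$$

Put $G_p=\sum_jq_j\delta_j^+$, so that $\mathbb EG_p=\tau d_p$.

The first lemma is a standard consequence of Hoeffding's decomposition (see Madiman and Barron, 2007).

**Lemma 1.** *If $f_1,f_2,\dots$ are finitely many functions of independent bits, and each bit is read by at most $r$ of them, then $\operatorname{Var}\sum_if_i\le r\sum_i\operatorname{Var}f_i$.*

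*Proof.* Expand each $f_i$ in the orthonormal product basis. A nonconstant basis function occurs in at most $r$ of the expansions. Apply Cauchy–Schwarz to its coefficient in the sum. ∎

The next lemma is an easy case of the convergence of projection (compare Papadimitriou and Vempala, 2019).

**Lemma 2.** *WHP all in-degrees and out-degrees in the sensory graph and in the recurrent graph are at most $2np$, every $\Gamma_i$ is nonempty, $|X^1|\ge\rho^2n/2$, and $C_t=C_1$ for all $t\geq 1$.*

*Proof.* Choose constants $t_0$ and $\epsilon_0>0$ with $b^{t_0-2}\rho>8$ and $(4+\beta)\epsilon_0<\beta\rho^2/2$. WHP $|X^1\cap X^t|\ge\rho^2n/2$ for $2\le t\le t_0$.

The samples are independent of the sensory graph, and $C_1$ is independent of the recurrent graph. For large $K_0$, Chernoff's inequality and a union bound give the degree bounds. They also show that WHP each neuron has $p|B|\pm\epsilon_0np$ in-neighbors in $B$, for each set $B$ among $C_1$, $X^t$ and $X^1\cap X^t$ with $2\le t\le t_0$. Since $\epsilon_0<\rho^2/2$, every $\Gamma_i$ is nonempty.

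Suppose $C_1=\dots=C_{t-1}$. Neurons outside $C_1$ have never fired, so their incoming weights are all 1. If $t\le t_0$, their input in round $t$ is at most $p|X^t|+pk+2\epsilon_0np$. The synapses from $X^1$ into $C_1$ have weight at least $1+\beta$, so a neuron of $C_1$ receives at least

$$p|X^t|+pk+\beta\rho^2np/2-(2+\beta)\epsilon_0np,$$

which is larger.

If $t>t_0$, a neuron outside $C_1$ receives at most $4np$. A neuron of $C_1$ receives at least $b^{t-2}\rho np/2>4np$ from recurrent synapses alone. In both cases $C_t=C_1$. ∎

We next record the properties of the ranking.

**Lemma 3.**

*(a) Suppose the samples are generated from a uniformly random permutation $\tilde\delta$ of $\delta$. For nondecreasing $\phi$, the sequence $\mathbb E[\phi(\tilde\delta_{\pi(m)})\mid\text{data}]$ is nonincreasing in $m$.*

*(b) The sequence $e_m=\mathbb E\delta^+_{\pi(m)}$ is nonincreasing, and $\mathbb E\sum_jq_j\delta_j^-\le\|\delta\|_1/n=o(\tau)$.*

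*(c) $\operatorname{Var}G_p\le2p\|\delta\|_\infty\,\mathbb EG_p$.*

*Proof.* (a) With $\mu_j=\rho+\tilde\delta_j$, the likelihood is $\prod_j(1-\mu_j)^T\big(\mu_j/(1-\mu_j)\big)^{N_j}$. Suppose $N_j\ge N_{j'}$. Pair the permutations that differ by exchanging the means at $j$ and $j'$. In each pair, the one that gives the larger mean to $j$ is at least as likely. Summing over the pairs proves (a).

(b) Permuting $\delta$ does not change the law of $(\delta_{\pi(m)})_m$. So by (a), $e_m$ is nonincreasing and $\mathbb E\delta^-_{\pi(m)}$ is nondecreasing. The weights $p(1-p)^{m-1}$ decrease and sum to at most 1. Chebyshev's sum inequality gives the bound $\|\delta\|_1/n$. This is $O(n^{-1/2})=o(\tau)$, because $np\to\infty$.

(c) Let $\Gamma$ contain each input independently with probability $p$. Let $W_1$ and $W_2$ be the values of $\delta^+$ at its two highest-ranked members, taken to be 0 if the member does not exist. Then $G_p=\mathbb E_\Gamma W_1$.

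Define $G^{(j)}$ in the same way with $\Gamma\setminus\{j\}$ in place of $\Gamma$. It does not depend on the count or key of $j$. By Cauchy–Schwarz and $q_j\le p$,

$$\begin{aligned}(G_p-G^{(j)})^2&=\Big(\mathbb E_\Gamma\big[\mathbf 1\{\mathrm{top}(\Gamma)=j\}(W_1-W_2)\big]\Big)^2\\&\le p\|\delta\|_\infty\,\mathbb E_\Gamma\big[\mathbf 1\{\mathrm{top}(\Gamma)=j\}(W_1+W_2)\big].\end{aligned}$$

The Efron–Stein inequality gives $\operatorname{Var}G_p\le p\|\delta\|_\infty\mathbb E(W_1+W_2)$. The set of ranks occupied by $\Gamma$ is independent of the data, so (b) gives $\mathbb EW_2\le\mathbb EW_1=\mathbb EG_p$. ∎

Set

$$g=\lceil3\log_bn\rceil,\qquad\epsilon_n=n^{-\eta/3},\qquad L=\lceil6/\eta\rceil.$$

For every neuron $i$ of the learning area, define its *significant* inputs by

$$J_i=\{j\in\Gamma_i:N_j\ge N_{\mathrm{top}(\Gamma_i)}-g\}.$$

**Lemma 4.** *For all $i$ and $j$,*

$$\Pr(j\in J_i,\ |J_i|>1)\le\epsilon_n\,\mathbb Eq_j+n^{-4},\qquad\Pr(|J_i|>L)=O(n^{-2}).$$

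*Proof.* We first show that for every integer $t$,

$$\Pr(|N_j-t|\le g)\le\epsilon_n\Pr(N_j>t+g)+n^{-4}. \tag{2}$$

If $|t-\mathbb EN_j|>2\sqrt{T\ln n}$, Hoeffding's inequality bounds the left side by $n^{-4}$. Otherwise let $\ell=\lfloor\sqrt{T/\ln n}\rfloor$, so that $g/\ell=o(\epsilon_n)$. For integers $u\in[t-g,t+g+\ell]$, with $\mu=\rho+\delta_j$,

$$\frac{\Pr(N_j=u+1)}{\Pr(N_j=u)}=\frac{(T-u)\mu}{(u+1)(1-\mu)}=1+O(1/\ell).$$

The point probabilities on this interval are therefore within a constant factor of each other. So the left side of (2) is at most $C(g/\ell)\Pr(N_j>t+g)$, which proves (2).

Now fix $\Gamma_i$, which is independent of the counts. If $j\in J_i$ and $|J_i|>1$, then $|N_j-t|\le g$, where $t$ is the largest of the other counts in $\Gamma_i$. If instead $N_j>t+g$, then $j$ is the favorite. Applying (2) conditionally on the other counts, and averaging, proves the first claim.

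For the second claim, assume $|\Gamma_i|>L$ and let $M_1\ge M_2\ge\cdots$ be the counts in $\Gamma_i$. Put $P_r=\Pr(M_r-M_{L+1}\le g)$. We must bound $P_1$.

For $j\in\Gamma_i$, let $M^j_1\ge M^j_2\ge\cdots$ be the counts with $j$ removed. For $r\le L$, take a union bound over the input $j$ in position $L+1$, and then apply (2):

$$\begin{aligned}P_r&\le\sum_{j\in\Gamma_i}\Pr\big(M^j_r-M^j_L\le g,\ |N_j-M^j_r|\le g\big)\\&\le\epsilon_n\sum_{j\in\Gamma_i}\Pr\big(M^j_r-M^j_L\le g,\ N_j>M^j_r+g\big)+n^{-3}.\end{aligned}$$

On the last event, $M_{r+1}=M^j_r$, $M_{L+1}=M^j_L$ and $N_j>M_{r+1}$. At most $r$ inputs satisfy $N_j>M_{r+1}$. Hence $P_r\le r\epsilon_nP_{r+1}+n^{-3}$, and so $P_1\le L!\,\epsilon_n^L+O(n^{-3})=O(n^{-2})$. ∎

A neuron with a bounded number of synapses has gaps in its range of inputs.

**Lemma 5.** *There is a constant $\xi\in(0,1/2)$ such that, for all $1\le l\le L$, all integers $g_1,\dots,g_l,\ell$, and all bits $x_1,\dots,x_l$,*

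$$\frac{\sum_jb^{g_j}(x_j-\rho)}{\sum_jb^{g_j}}\notin\big[(1-2\xi)\zeta b^\ell,\ (1+2\xi)\zeta b^\ell\big].$$

*Proof.* Consider a convergent sequence of sums $\sum_{j\le l}\lambda_jb^{g_j}$, with $l\le L$, integer exponents, and $\lambda_j\in\{1,1-\rho,-\rho\}$. We claim that its limit lies in $\mathbb Q(\beta)$. Recall that $\rho$ is rational.

Pass to a subsequence on which $l$ and the $\lambda_j$ are constant, and each $g_j$ and each difference $g_j-g_{j'}$ is either constant or tends to $\pm\infty$. Group together the terms whose exponents differ by constants. Each group sums to $\lambda b^{g_j}$, where $j$ is one of its members and $\lambda\in\mathbb Q(\beta)$ is fixed.

If every such $\lambda$ is zero, the limit is zero. Otherwise the whole sum is $(\lambda+o(1))b^{g_j}$ for the highest group with $\lambda\ne0$. Then either $g_j\to-\infty$ and the limit is zero, or $g_j$ is constant and the limit is $\lambda b^{g_j}$. This proves the claim.

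If the lemma failed, some sequence of the displayed ratios, each multiplied by its $b^{-\ell}$, would converge to $\zeta$. Shift the exponents so that the largest $g_j$ is 0. The denominators then lie in $[1,L]$, so along a subsequence they converge to a nonzero element of $\mathbb Q(\beta)$. The numerators multiplied by $b^{-\ell}$ then converge as well, also to an element of $\mathbb Q(\beta)$. This contradicts $\zeta\notin\mathbb Q(\beta)$. ∎

Membership in the assembly depends on $\Gamma_i$, so it biases the favorites. The next lemma shows that the bias is negligible.

**Lemma 6.** *Let $\hat q_j=\frac1k|\{i\in C_1:\mathrm{top}(\Gamma_i)=j\}|$. Then*

$$\sum_j|\hat q_j-q_j|=o_P(1),\qquad\sum_j|\hat q_j-q_j|\,|\delta_j|=o_P\big(\tau(1+d_p)\big).$$

*Proof.* Condition on data with $|X^1|\ge\rho^2n/2$. The cap $C_1$ is a function of the numbers $Y_i=|\Gamma_i\cap X^1|$. Fix $j=\pi(m)$ and let $I_i=\mathbf 1\{\mathrm{top}(\Gamma_i)=j\}$.

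Given all the $Y_i$, the $I_i$ are independent, and the variance of $\sum_{i\in C_1}I_i$ is at most $\sum_{i=1}^n\mathbb E[I_i\mid Y_i]$. Therefore

$$\mathbb E|\hat q_j-q_j|\le\frac{\sqrt{nq_j}}k+\frac nk\,\mathbb E\big|\mathbb E[I_1\mid Y_1]-q_j\big|. \tag{3}$$

By Bayes' rule, the last expectation equals $2q_j$ times the total variation distance between the law of $Y_1$ and its law given $I_1=1$.

Let $m_1=\lceil\ln(np)/(4p)\rceil=o(n)$, and suppose $m\le m_1$. Write $Y_1=Y'+Y''$, where $Y'$ counts the neighbors in $X^1$ of rank at most $m$. Then $Y''$ is independent of $(Y',I_1)$, and it is binomial with at least $\rho^2n/4$ trials. By unimodality, the distance between the laws of $Y''$ and $Y''+1$ is the largest point probability of $Y''$, which is at most $C/\sqrt{np}$.

We have $\mathbb EY'\le mp$, and $Y'=\mathbf 1\{j\in X^1\}$ when $I_1=1$. So the distance we need is at most $C(1+mp)/\sqrt{np}$. Also $nq_j\ge np\,e^{-2p(m-1)}\ge\sqrt{np}$. Thus (3) gives

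$$\mathbb E|\hat q_j-q_j|\le C(np)^{-1/4}q_j\qquad(m\le m_1).$$

For every $m$ we have $\mathbb E\hat q_j\le q_j/\rho$, and hence $\mathbb E|\hat q_j-q_j|\le Cq_j$.

Now average over the data. The ranks above $m_1$ have total weight at most $(1-p)^{m_1}\le(np)^{-1/4}$, which gives the first claim. Since $e_m$ is nonincreasing, these ranks contribute at most $(1-p)^{m_1}\tau d_p$ to $\mathbb EG_p$. Together with the bound on $\delta^-$ in Lemma 3(b), this gives the second claim. ∎

The last lemma compares a decreasing sequence with its geometric averages.

**Lemma 7.** *There are admissible $p_1,\dots,p_n$ and numbers $w_m$ with $\sum_mw_m^2p_m\le C\ln n$ such that every sequence $\lambda_1\ge\dots\ge\lambda_n\ge0$ satisfies*

$$\lambda_m\le w_m\sum_{l=1}^np_m(1-p_m)^{l-1}\lambda_l\qquad\text{for all }m.$$

*Proof.* Let $p_m$ be the admissible value closest to $1/m$ in ratio, and let $w_m=1/(1-(1-p_m)^m)$. The inequality follows by keeping only the terms with $l\le m$. We have $w_m\le C\max\{1,1/(mp_m)\}$. Hence $w_m^2p_m$ is

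- $O(m^{-2}\ln n)$ for $m\le\ln n$;
- $O(1/m)$ for $\ln n<m\le n/\ln n$;
- $O(n^{-1}\ln n)$ for $m>n/\ln n$.

Each range contributes $O(\ln n)$ to the sum. ∎

### Proof of Theorem 1

Work on the event of Lemma 2. After homeostasis, the input to neuron $i$ on a test stimulus $x$ is

$$y_i(x)=\frac{\sum_{j\in\Gamma_i}b^{N_j}x_j}{\sum_{j\in\Gamma_i}b^{N_j}}\quad(i\in A),\qquad y_i(x)=\frac1{|\Gamma_i|}\sum_{j\in\Gamma_i}x_j\quad(i\notin A).$$

By Lemma 4, WHP every $|J_i|$ is at most $L$. Summing its first bound over $j$ gives $\Pr(|J_i|>1)=o(1)$. So by Markov's inequality, WHP the set $A'=\{i\in A:|J_i|=1\}$ has size $k-o(k)$.

Put

$$\theta_1=\rho+(1-\xi)z\sigma,\qquad\theta_2=\rho+(1+\xi)z\sigma.$$

*Trained neurons.* For $i\in A$, restricting both sums in $y_i$ to $J_i$ changes $y_i(x)$ by at most $nb^{-g}\le n^{-2}<\xi z\sigma$. By Lemma 5 and admissibility, the restricted value minus $\rho$ lies outside $[(1-2\xi)z\sigma,(1+2\xi)z\sigma]$. Therefore $y_i(x)\notin[\theta_1,\theta_2]$ for every $x$, and

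$$f_i(x)=\mathbf 1\{y_i(x)>\theta_2\}$$

depends only on the coordinates in $J_i$. For $i\in A'$ it equals $x_{\mathrm{top}(\Gamma_i)}$.

Let $F=\frac1k\sum_{i\in A}f_i$. By (1), Lemma 1 and the degree bound,

$$\mathbb E_\pm F=\rho+o(1),\qquad\operatorname{Var}_\pm F=O(p). \tag{4}$$

*Untrained neurons.* Call a neuron $i$ *typical* if

$$\big||\Gamma_i|-np\big|\le(np)^{2/3}\qquad\text{and}\qquad\sum_{j\in\Gamma_i}|\delta_j|\le p^{1/4}\sqrt{np}.$$

The last sum has expectation $p\|\delta\|_1=O(p^{1/2}\sqrt{np})$. By the inequalities of Chebyshev and Markov, WHP all but $o(n)$ neurons are typical.

For typical $i\notin A$, the Berry–Esseen theorem shows that $(y_i(X)-\rho)/\sigma$ is asymptotically standard normal under either class, uniformly in $i$. Let $U_r$ be the number of $i\notin A$ with $y_i(X)>\theta_r$. Then

$$\begin{aligned}\mathbb E_\pm U_1&=(n-k)\,\Phi(-(1-\xi)z)+o(n),\\ \mathbb E_\pm U_2&=(n-k)\,\Phi(-(1+\xi)z)+o(n),\end{aligned}$$

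and $\operatorname{Var}_\pm U_r=O(n^2p)$ by Lemma 1.

*The cap.* The number of neurons with input above $\theta_r$ is $kF+U_r$. We have $z>0$, $\Phi(-z)=\rho$, and $k\rho+(n-k)\rho=k$. So this number has mean at least $k+cn$ for $r=1$, and at most $k-cn$ for $r=2$. By Chebyshev's inequality, with probability $1-O(p)$,

$$kF+U_2<k<kF+U_1.$$

On this event the cap contains every neuron with input above $\theta_2$, and no neuron with input below $\theta_1$. So each $i\in A$ fires exactly when $f_i(X)=1$. This proves the theorem, and also gives

$$\Pr\nolimits_\pm(R\ne F)=O(p). \tag{5}$$

∎

### Proof of Theorem 2

Keep the notation of the previous proof, and let $h_0=\mathbb E_-F$. Put

$$H(x)=\frac1k\sum_{i\in A\setminus A'}\big(f_i(x)-x_{\mathrm{top}(\Gamma_i)}\big).$$

Then $F(x)=\sum_j\hat q_jx_j+H(x)$ and $\sum_j\hat q_j=1$. Hence

$$F(x)-h_0-V(x)=\sum_j(\hat q_j-q_j)(x_j-\rho)+\big(H(x)-\mathbb E_-H\big). \tag{6}$$

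Consider the sum on the right, under either class. By Lemma 6, its mean is $o_P(\tau(1+d_p))$. The degree bound gives $\hat q_j\le2p/\rho$, and $q_j\le p$. So its variance is at most $(2p/\rho)\sum_j|\hat q_j-q_j|=o_P(\tau^2)$.

Next consider $H$. Lemma 1 gives

$$\operatorname{Var}_\pm H\le2np\,|A\setminus A'|/k^2=o(\tau^2).$$

The $i$th summand of $H$ is bounded by 1 in absolute value and reads only $J_i$. Coupling the two classes coordinate by coordinate gives

$$|\mathbb E_+H-\mathbb E_-H|\le\frac2k\sum_{i=1}^n\mathbf 1\{|J_i|>1\}\sum_{j\in J_i}|\delta_j|.$$

By Lemmas 4 and 3(b), the expectation of the right side is at most

$$\frac2\rho\Big(\epsilon_n\,\mathbb E\sum_jq_j|\delta_j|+n^{-3}\Big)=o\big(\tau(1+d_p)\big).$$

So (6) is $o_P(\tau(1+d_p))$ under either class. Together with (5), this proves the expansion of $R$.

It remains to compute the error. Given the data, $V(X)$ is a sum of independent terms, each bounded by $p=o(\tau)$. Under either class its variance is

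$$(1+o(1))\,\rho(1-\rho)\sum_jq_j^2=(1+o(1))\,\tau^2.$$

Its mean is 0 under $\mathcal D_-$ and $\sum_jq_j\delta_j$ under $\mathcal D_+$. By Lemma 3(c), $\operatorname{Var}G_p\le2p\|\delta\|_\infty^2=o(\tau^2)$. With Lemma 3(b), this gives

$$\mathbb E_+V=\tau d_p+o_P(\tau). \tag{7}$$

It suffices to treat subsequences along which $d_p\to d\in[0,\infty]$.

If $d<\infty$, apply the Berry–Esseen theorem to $V$. The conditional distribution functions of $(R-h_0)/\tau$ under the two classes converge uniformly, in probability, to those of $\mathcal N(0,1)$ and $\mathcal N(d,1)$. The best threshold between these two laws has error $\Phi(-d/2)$.

If $d=\infty$, then $(R-h_0)/(\tau d_p)$ tends in probability to 0 under $\mathcal D_-$ and to 1 under $\mathcal D_+$. The threshold $h_0+\tau d_p/2$ then has error $o_P(1)$. ∎

### Proof of Theorem 3

Let $\tilde\delta$ be a uniformly random permutation of $\delta$, and draw $X^1,\dots,X^T$ from the corresponding positive class. Let $P$ be their joint law. Let $Q$ be the law obtained by replacing $X^T$ with an independent sample from $\mathcal D_-$.

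An informed learner with $T-1$ samples is a test between $P$ and $Q$, with $X^T$ as the test stimulus. By the inequalities of Pinsker and Bretagnolle–Huber (Tsybakov, 2009, Lemmas 2.5 and 2.6), its error is at least

$$\max\Big\{\tfrac12-\sqrt{\mathrm{KL}(P\|Q)/8},\ \tfrac14e^{-\mathrm{KL}(P\|Q)}\Big\}.$$

The divergence of $\mathrm{Bernoulli}(\rho+u)$ from $\mathrm{Bernoulli}(\rho)$ is at most $u^2/(\rho(1-\rho))$. Apply the chain rule over the coordinates of $X^T$, and then Jensen's inequality:

$$\begin{aligned}\rho(1-\rho)\,\mathrm{KL}(P\|Q)&\le\sum_j\mathbb E\Big(\mathbb E\big[\tilde\delta_j\mid X^1,\dots,X^{T-1},X^T_1,\dots,X^T_{j-1}\big]\Big)^2\\&\le\sum_j\mathbb E\big(\mathbb E[\tilde\delta_j\mid\text{data}]\big)^2=\sum_m\mathbb E\lambda_m^2.\end{aligned}$$

Here $\lambda_m=\mathbb E[\tilde\delta_{\pi(m)}\mid\text{data}]$, and the data include all $T$ samples.

The sequence $\lambda_m$ is nonnegative, and it is nonincreasing by Lemma 3(a). Lemma 7 gives $\lambda_m\le w_m\,\mathbb E[G_{p_m}\mid\text{data}]$, where $G_p$ is formed from $\tilde\delta$. The permutation does not change the law of $G_p$.

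Let $d_*=\max_pd_p$. Lemma 3(c) and $\tau\le\sqrt p\le1/\sqrt{\ln n}$ give

$$\mathbb EG_p^2\le\tau^2d_*^2+2p\tau d_*\le p\big(d_*^2+2d_*/\sqrt{\ln n}\big).$$

Therefore

$$\sum_m\mathbb E\lambda_m^2\le\sum_mw_m^2\,\mathbb EG_{p_m}^2\le C\ln n\,\big(d_*^2+2d_*/\sqrt{\ln n}\big)=C(D^2+2D).$$

This proves the lower bound.

Suppose a learner has error $\epsilon\le1/8$. Then $K\ge\ln\frac1{4\epsilon}\ge\frac13\ln\frac1\epsilon\ge\ln2$. So $D$ is bounded below by a positive constant, and hence $D^2\ge c\ln(1/\epsilon)$. Apply Theorem 2 at the maximizing $p$, and use $\Phi(-d/2)\le\frac12e^{-d^2/8}$. ∎

### Proof of Theorem 4

Condition (1) holds, and $T\ge n^\eta$ with $\eta=(\alpha-\gamma)/2$. Let $p=n^{-\kappa+o(1)}$ with $\kappa\in[0,1]$. Then

$$d_p=\frac{\Delta}{\tau\sqrt s}\,\Pr(\mathrm{top}(\Gamma_1)\in S).$$

Put $Z_j=(N_j-\rho T)/\sqrt{2\rho(1-\rho)T\ln n}$. The normal approximation to binomial tails has relative error $o(1)$ up to $o(T^{1/6})$ standard deviations, by Cramér's moderate deviation theorem. So for fixed $y>0$,

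$$\Pr(Z_j>y)=\begin{cases}n^{-y^2+o(1)}&j\notin S,\\ n^{-(y-a)_+^2+o(1)}&j\in S.\end{cases}$$

The events $\{j\in\Gamma_1,\ Z_j>y\}$ are independent over $j$. The probability that one of them occurs with $j\in S$ is therefore

$$n^{\min\{0,\ \alpha-\kappa-(y-a)_+^2\}+o(1)}.$$

If $y>\sqrt{1-\kappa}$, then with probability $1-o(1)$ none occurs with $j\notin S$. So the last display is a lower bound on $\Pr(\mathrm{top}(\Gamma_1)\in S)$.

If $0<y<\sqrt{1-\kappa}$, then one occurs with $j\notin S$, except with probability $\exp(-n^c)$. So the display is an upper bound. When $\kappa=1$, use instead the upper bound $sp$.

Letting $y\to\sqrt{1-\kappa}$ gives $d_p^2=n^{\psi(\kappa)+o(1)}$, where

$$\psi(\kappa)=\min\Big\{\gamma-\alpha+\kappa,\ \ \gamma+\alpha-\kappa-2\big(\sqrt{1-\kappa}-a\big)_+^2\Big\}.$$

(a) The exponent $\psi(\kappa)$ is positive when $|\kappa-\alpha|<\gamma$ and $a>a(\kappa)$. It is negative when $|\kappa-\alpha|>\gamma$ or $a<a(\kappa)$. Apply Theorem 2.

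To verify the formula for $a_*$, put $\nu=1-\alpha-\gamma$ and $w=\sqrt{(\alpha+\gamma-\kappa)/2}\in[0,\sqrt\gamma]$. Then $a(\kappa)=\sqrt{\nu+2w^2}-w$. This is convex in $w$, and is smallest at $w^2=\min\{\nu/2,\gamma\}$.

(b) If $a<a_*$, then $\psi<0$ on all of $[0,1]$. Apply Theorem 3 with $T+1$ in place of $T$, which does not change $a$. For the maximizing $p$, every subsequence has a further subsequence along which $\ln(1/p)/\ln n$ converges to some $\kappa\in[0,1]$. Along it, $D^2=n^{\psi(\kappa)+o(1)}\to0$. Hence $D\to0$, and the error is at least $1/2-o(1)$.

(c) By a union bound, the probability of a false positive is $O(1/\ln n)$.

By continuity, there is a $\kappa$ with $|\kappa-\alpha|<\gamma$ and $a>a(\kappa)$. Since $0<\kappa<1$, one of the areas has $p=\Theta(n^{-\kappa})$, and there $d_p\ge n^c$. In that area, (4) and (5) show that WHP

$$\Pr\nolimits_-\big(R>h_0+\tau\ln^2n\big)=O(\ln^{-4}n+p)<\ln^{-2}n.$$

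So its threshold is at most $h_0+\tau\ln^2n$. By Theorem 2 and (7), its response to a positive stimulus is $h_0+(1+o_P(1))\tau d_p$, which WHP exceeds that threshold. ∎

### Proof of Theorem 5

(a) Let $\delta_{(1)}\ge\dots\ge\delta_{(n)}$ be the sorted coordinates of $\delta$, and let $W=\max_j|N_j/T-\rho-\delta_j|$. Sorting does not increase $\ell_\infty$ distances, so $|\delta_{\pi(m)}-\delta_{(m)}|\le2W$ for every $m$.

The sub-Gaussian maximal inequality gives $\mathbb EW\le\sqrt{\ln(2n)/(2T)}$. For $T\ge n\ln n$ this is $O(n^{-1/2})=o(\tau)$. Hence, uniformly in $p$,

$$d_p=\frac1\tau\sum_mp(1-p)^{m-1}\delta^+_{(m)}+o(1). \tag{8}$$

Apply Lemma 7 to the sequence $\delta^+_{(m)}$, then square and sum over $m$:

$$\Delta^2\|v^+\|_2^2\le C\ln n\,\big(\max_pd_p+o(1)\big)^2.$$

So $\max_pd_p\to\infty$, and Theorem 2 gives the claim.

(b) Let $\Lambda=\sum_{j\le\sqrt n}1/j=\Theta(\ln n)$. Set $v_j=(j\Lambda)^{-1/2}$ for $j\le\sqrt n$, and $v_j=0$ otherwise. For $\Delta=o(\sqrt{\ln n})$, condition (1) holds. By the rearrangement inequality, for every $T$,

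$$d_p\le\frac\Delta{\tau\sqrt\Lambda}\sum_m\frac{p(1-p)^{m-1}}{\sqrt m}.$$

The terms with $m\le1/p$ sum to at most $2\sqrt p$, and the others to at most $\sqrt p$. Thus $d_p=O(\Delta/\sqrt{\ln n})=o(1)$, and Theorem 2 gives the claim.

(c) Here $\delta^+=0$, so $d_p=0$, and Theorem 2 gives the claim. ∎
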